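# NEARLY TIGHT LOWER BOUNDS FOR THE WEIGHTED COVERING PROBLEM OF EVERY STEINER TRIPLE SYSTEM

Claude

*Autonomous unpublished manuscript*

Avis proved that branch and bound with linear programming and dominance needs $2^{\sqrt{2n/3}}$ partial solutions on one family of Steiner triple covering problems. We allow costs and treat all Steiner triple systems. Suppose that a smallest cover omits $\alpha$ of the $n$ elements. Then every linear or semidefinite extended formulation of the covering polytope has size $2^{\Omega(\alpha/\log^6 n)}$. For suitable costs in $\{0,1,2n\}$, every algorithm of Avis's type examines as many partial solutions. Enumeration gives the upper bound $2^{O(\alpha\log n)}$ in both cases. For Avis's family, unit costs on a suitable subset of the columns force $2^{n^{\theta-o(1)}}$ partial solutions, where $\theta\ge 0.726$ is the cap set exponent. This exponent is optimal, and under the exponential time hypothesis no algorithm for these subproblems improves on it.

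*Key words:* Set Covering, Steiner Triple Systems, Branch and Bound, Extended Formulations, Cap Sets.

## 1. Introduction

The covering problems of Steiner triple systems were proposed as test problems by Fulkerson, Nemhauser and Trotter [10], and they were still a computational challenge decades later [19]. Avis [2] gave an explanation for the systems $A_n$, $n=3^k$, obtained by repeated tripling: in Chvátal's model of recursive algorithms [8], they require $2^{\sqrt{2n/3}}$ partial solutions. His result leaves three questions. Is the difficulty common to all Steiner triple systems? Could a better formulation remove it? What is the true exponent?

We answer these questions for problems with costs. The answer depends on one parameter, the number $\alpha$ of elements omitted by a smallest cover. This number can be as small as $\Theta(\sqrt{n\log n})$ [21] and as large as $(n+1)/2$. We prove that every large Steiner triple system contains a subdivided copy of every vertex cover problem of maximum degree three on at most $\alpha/\log^6 n$ vertices. Two consequences follow.

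* The smallest linear or semidefinite extended formulation of the covering polytope has size between $2^{\Omega(\alpha/\log^6n)}$ and $2^{O(\alpha\log n)}$.
* For the worst costs, the number of partial solutions needed by the best recursive algorithm lies between the same bounds.

Thus there is no Steiner triple system on which either approach improves on a list of all covers by more than a polylogarithmic factor in the exponent.

Avis also considered the unit cost problem on a subset of the columns of $A_n$ [2, Section 5]. We show that for the worst subset the best recursive algorithm takes $2^{n^{\theta+o(1)}}$ steps, where $\theta$ is the cap set exponent. Under the exponential time hypothesis, the exponent $\theta$ is optimal among all algorithms. Our theorems do not address the single problem with unit costs on all columns. As Section 6 shows, that problem is easy for some Steiner triple systems.

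Strong lower bounds are known for specially constructed problems, both for general branching [13] and for extended formulations [3, 14, 20]. We transfer the bound of Pelleriti and Pokutta [20] by means of subdivisions, as Avis and Tiwary [3] did with earlier bounds for cubic planar graphs. Here the host system is given and arbitrary, and the work lies in finding inside it a hard instance of nearly the largest possible size.

Logarithms are natural, and implied constants are absolute unless stated otherwise.

## 2. The problems

A *covering problem* has the form

$$\min\ c\cdot x,\qquad Ax\ge e,\qquad x\in\{0,1\}^n, \tag{1}$$

where $A$ is a zero–one matrix, $c\ge0$, and $e$ is the all-ones vector. Its feasible solutions are *covers*, their convex hull is $P(A)$, and $w(A)$ is the optimum for $c=e$.

In a Steiner triple system the columns are *elements*, the rows are *triples*, and any two elements $u\ne v$ lie in exactly one triple $\{u,v,u\circ v\}$. We put $u\circ u=u$, so that $v\mapsto u\circ v$ is a permutation. A set containing no triple is *independent*. Covers are the complements of independent sets, so the largest independent set has size

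$$\alpha=n-w(A).$$

Every element outside a largest independent set completes a triple with two elements inside it. Hence $\alpha+\binom\alpha2\ge n$, and $\alpha\ge\sqrt{2n}-1$. For a set $J$ of elements, $A[J]$ is the submatrix formed by the columns in $J$ and the triples contained in $J$.

A graph is *subcubic* if all its degrees are 1, 2 or 3. An *odd subdivision* replaces each edge by a path with an odd number of edges. A *copy* of a graph $H$ in $A$ is an identification of the vertices of $H$ with distinct elements such that

(i) the set $R=\{u\circ v: uv\in E(H)\}$ is disjoint from $V(H)$;

(ii) the only triples contained in $V(H)\cup R$ are the triples $\{u,v,u\circ v\}$ with $uv\in E(H)$.

The copy is *simple* if different edges give different elements of $R$.

We say that a covering problem *realizes* $H$ if it has the following properties.

(P1) The vertices of $H$ are columns of cost 1, and no row has ones in three of them.

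(P2) There is a zero–one vector $z$ of cost 0 on the other columns that extends every vertex cover of $H$ to a cover. We call these covers *standard*.

(P3) The cost of any cover $x$ outside $V(H)$ is at least the number of edges $uv$ of $H$ with $x_u=x_v=0$.

A copy of $H$ gives a realization with matrix $A$: assign cost 1 to $V(H)$, cost $2n$ to $R$ and cost 0 elsewhere, and let $z$ vanish exactly on $R$. Property (P3) holds for subcubic $H$ because it has fewer than $2n$ edges. A simple copy also gives a realization with matrix $A[V(H)\cup R]$, unit costs and $z=0$.

A *formula* is a conjunction of clauses with one, two or three literals each. Its *size* is the number of variables plus the number of clauses. The next lemma adapts a classical reduction (see [12]).

**Lemma 1.** *From a formula $\Phi$ of size $s$ one can construct in polynomial time a subcubic graph $G(\Phi)$ with at most $9s$ vertices, among them the variables of $\Phi$, with the following property. For each odd subdivision $H$ of $G(\Phi)$ there is an easily computed integer $t$ such that, in any problem realizing $H$:*

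(a) *every cover costs at least $t$;*

(b) *every cover of cost $t$ restricts to a satisfying assignment of $\Phi$;*

(c) *every satisfying assignment is the restriction of a standard cover of cost $t$.*

**Proof.** For a variable with $g$ occurrences take a cycle of length $2g+4$, with vertices labelled alternately by the variable and its negation. Reserve one positive vertex to be the variable itself. For each clause take a clique with one vertex per literal. Join each clique vertex to an unreserved cycle vertex with the same label, using no cycle vertex twice. This is $G=G(\Phi)$.

A vertex cover of $G$ contains at least half of each cycle and omits at most one vertex of each clique. Let $t_0$ be the resulting lower bound. A vertex cover of size $t_0$ alternates on each cycle, and the omitted vertex of each clique points to a true literal. Conversely, every satisfying assignment gives a vertex cover of size $t_0$.

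Suppose that $H$ replaces the edge $f$ by a path with $2s_f+1$ edges, and put $t=t_0+\sum_f s_f$. A vertex cover of $G$ extends to $H$ with $s_f$ inner vertices on each path. This proves (c).

Now let $x$ be any cover. Let $K=\{v\in V(G):x_v=1\}$, and let $D$ be the set of edges of $G$ with no end in $K$. On the path replacing $f$, count the chosen inner vertices together with the edges having no chosen end. An inner vertex meets two edges, so the count is at least $s_f$, and at least $s_f+1$ if $f\in D$. By (P3),

$$c\cdot x\ge |K|+|D|+\sum_f s_f .$$

Adding to $K$ an arbitrary end of each edge of $D$ gives a vertex cover of $G$. This proves (a).

If $c\cdot x=t$, every such choice of ends gives a vertex cover of size $t_0$. Suppose that $D$ contains a cycle edge $uv$, and take two choices that differ only at $uv$. The resulting covers alternate on the cycle and agree outside $\{u,v\}$, so they agree on the whole cycle. Then both contain $u$ and $v$, which is impossible. Hence no edge of $D$ meets a reserved vertex, and (b) follows. ∎

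We end this section with an observation that will be used twice. Call the vertices and edges of $H$ its *items*, and regard each item as a set of one or two vertices. An *unwanted set* is a set of two items, or a set of three items not of the form $\{u,v,uv\}$.

(P4) If $H$ has no triangle, then for every unwanted set some vertex belongs to exactly one of its items.

This is clear if the set contains no edge. Otherwise its edges form a forest with at least two leaves. A leaf has the required property unless it is itself one of the items, and two leaves can both be items only in a set $\{u,v,uv\}$.

## 3. Recursive algorithms

We use the model of [2, 8], with $c$ in place of $e$. A *partial vector* $y$ assigns zeros and ones to a set of *fixed* columns. Let $U(y)$ be the set of rows that its ones leave uncovered. A *recursive algorithm* keeps a cover $x^*$ and a list of partial vectors, which initially contains only the empty vector. It applies the following steps, in any order, until the list is empty.

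(1) (Branching and augmenting). Replace $y$ by the two vectors that fix one more column. In the vector that fixes it at zero, also fix at one each column that is now the only unfixed column of an uncovered row.

(2) (Bounding). Delete $y$ if the linear relaxation of (1), with $0\le x\le e$ and the values of $y$ imposed, has no solution of cost less than $c\cdot x^*$.

(3) (Dominating). Delete $y$ if another vector $y'$ on the list has the same fixed columns, no greater cost, and $U(y')\subseteq U(y)$.

(4) (Improving). If $y$ fixes all columns and is a cover cheaper than $x^*$, delete it and make it the new $x^*$.

We shall make the optimal covers encode the words of an error-correcting code. Codes have long been used in lower bounds for branching programs (see [16]). Here the minimum distance defeats both dominance and the linear relaxation.

**Lemma 2.** *For every large $s$ there is a formula $\Phi_s$ of size at most $s$ with the following property. On any problem that realizes an odd subdivision of $G(\Phi_s)$, every recursive algorithm creates $2^{\Omega(s)}$ partial vectors.*

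**Proof.** Gallager [11] showed that for some $\delta>0$ and all large multiples $m_0$ of 6, there is a binary linear code of length $m_0$ and distance at least $\delta m_0$, defined by $m_0/2$ parity checks of weight 6.

Define the *rank* of a set of coordinates as the dimension of the projection of the code onto it. Take a maximal set $T_0$ of rank at most $|T_0|/4$. Keep the words that vanish on $T_0$, and delete these coordinates. The resulting code $\mathcal C$ has dimension at least $m_0/4$, length $m$ between $m_0/4$ and $m_0$, and distance at least $\delta m$. The rank in $\mathcal C$ of a set $T$ is the old rank of $T\cup T_0$ minus that of $T_0$. By maximality,

$$\text{every set $T$ of coordinates has rank at least $|T|/4$ in $\mathcal C$.} \tag{2}$$

Using auxiliary variables for partial sums, write a formula of size $O(m_0)$ whose satisfying assignments, restricted to $m$ *code variables*, are exactly the words of $\mathcal C$. With $m_0$ a suitable constant fraction of $s$, this is $\Phi_s$. By Lemma 1, every optimal cover restricts to a word of $\mathcal C$, and every word $u$ comes from some standard optimal cover $X^u$.

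Fix a run of the algorithm. For a partial vector $y$, let $y[u]$ equal $y$ on the fixed columns and $X^u$ elsewhere. We route each word $u$ through the run, starting at the empty vector and maintaining the condition

$$y[u]\text{ is an optimal cover that restricts to }u. \tag{3}$$

The route stops at $y$ if $y$ fixes at least $\delta m$ code variables, or if $y$ is deleted by Step 2. Otherwise $y$ is removed by Step 1 or Step 3.

In Step 1, go to the child that agrees with $y[u]$ on the branching column. The augmented columns have value one in the cover $y[u]$, so this cover is unchanged.

In Step 3, go to $y'$. Then $y'[u]$ is a cover that costs no more than $y[u]$, so it is optimal. Its word differs from $u$ in fewer than $\delta m$ places, and therefore equals $u$.

Each move leads to a vector that leaves the list later, so every route stops. It remains to bound the number of routes that stop at a given $y$. If $y$ fixes at least $\delta m$ code variables, then by (2) and (3) this number is at most $2^{-\delta m/4}|\mathcal C|$.

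Suppose instead that $y$ is deleted by Step 2. Let $\mathcal Z$ be the set of optimal covers that extend $y$ and agree with $z$ on the unfixed columns outside $V(H)$. It contains $y[u]$ for every $u$ that stops at $y$. We claim that $\mathcal Z$ is closed under taking the coordinatewise majority of three members.

Three members coincide outside the set $F$ of unfixed vertices of $H$. Let $\kappa$ be their common cost there, and let $a_i$ be the number of vertices of $F$ chosen by exactly $i$ of them. The optimal value is

$$\kappa+\tfrac13(a_1+2a_2)+a_3. \tag{4}$$

By (P1), a row that is not covered outside $F$ has at most two ones in $F$, and their multiplicities add up to at least 3. It follows that the majority is a cover, of cost $\kappa+a_2+a_3$. It also follows that giving the values $0,\frac12,\frac12,1$ to the multiplicities $0,1,2,3$ yields a feasible solution of the relaxation at $y$, of cost $\kappa+\frac12(a_1+a_2)+a_3$. Since Step 2 deleted $y$, this cost is at least (4), and so $a_1\ge a_2$. Hence the majority costs at most (4), which proves the claim.

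Let $W$ be the set of words given by $\mathcal Z$. Fix $u_0\in W$, and represent each word of $W$ by the set of places where it differs from $u_0$. By the claim, this family of sets is closed under intersection. Given a member $D$, start with $T=\emptyset$ and repeatedly add to $T$ a point of $D$ outside the smallest member containing $T$. Each addition enlarges that smallest member by at least $\delta m$ points. Thus $D$ is the smallest member containing some set of at most $1/\delta$ points, and $|W|\le(m+1)^{1/\delta}$.

The number of vectors at which routes stop is therefore at least

$$\min\{2^{\delta m/4},\ 2^{m/4}(m+1)^{-1/\delta}\}=2^{\Omega(s)}.\qquad∎$$

## 4. The main result

**Theorem 1.** *There is an $n_0$ such that the following holds for every Steiner triple system $A$ on $n\ge n_0$ elements. Every subcubic graph $G$ with at most $\alpha/\log^6n$ vertices has an odd subdivision with a copy in $A$.*

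The vertex set of a copy is independent, so the bound cannot be raised above $\alpha$.

We use four known results. A graph is an *$h$-expander* if every set $S$ of at most half its vertices is left by at least $h|S|$ edges.

(F1) [23, Theorem 1.4]. Let $X_i$ be independent random symmetric $N\times N$ matrices with mean zero and norm at most 1, and suppose $\|\sum\mathbb E X_i^2\|\le d$. Then $\|\sum X_i\|\ge t$ with probability at most $2N\exp(-t^2/(2d+2t/3))$.

(F2) [5]. For every large even $m$ there is a simple cubic $\frac16$-expander on $m$ vertices.

(F3) [7, Claim 2.3]. After $b$ edges are deleted from an $h$-expander on $m$ vertices, it still contains an $(h/4)$-expander on at least $m-4b/h$ vertices.

(F4) [7, Theorem 1.1], found independently by Krivelevich and Nenadov. For fixed $0<h<1$ there is a $\gamma>0$ such that every $h$-expander on $m$ vertices with degrees at most 3 contains as a minor every graph with at most $\gamma m/\log m$ vertices and edges in total.

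The first step of Case 2 below follows the idea of random Cayley and Latin square graphs [1, 6]. Kleinberg and Rubinfeld [17] used random walks to find minors in expanders. We need more than a minor: the subgraph must be induced, its paths must have prescribed parities, and it must create no further triples.

**Proof of Theorem 1.** Write $\ell=\log n$. All estimates are uniform over $A$ and $G$.

*Case 1: $\alpha\le\sqrt n\,\ell^5$.* Then $G$ has $g\le\sqrt n/\ell$ vertices. Replace each edge by a path of length three, obtaining a graph $H$ with no triangle. Place the vertices of $H$ at independent uniform elements, and place each edge $uv$ at $u\circ v$.

An unwanted pair *fails* if its items have the same position. An unwanted triple *fails* if its positions $a,b,c$ satisfy $a=b\circ c$, which is a symmetric condition. By (P4), one item of an unwanted set is uniformly placed given the others, so each failure has probability $1/n$. Each failure depends on at most six vertices, and each vertex affects $O(g^2)=o(n)$ failures. By the Lovász local lemma, some placement has no failure. It is a copy of $H$.

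*Case 2: $\alpha>\sqrt n\,\ell^5$.* Let $C$ be an independent set of size $N=\alpha$, and put

$$d=\ell^3,\qquad p=d/N,\qquad \varepsilon=5/\ell,\qquad L=\lceil 3\ell/\log\ell\rceil .$$

For large $n$ we have $\varepsilon^L\le N^{-2}$, and $L\varepsilon=o(1)$.

*Step 1: a sparse graph on $C$.* Give each pair $uv$ in $C$ the *colour* $u\circ v$, which lies outside $C$. The pairs of colour $r$ form a matching. If $M_r$ is its adjacency matrix, then

$$\sum_r M_r=ee^{\mathsf T}-I,\qquad \sum_r M_r^2=(N-1)I .$$

Put each element outside $C$ into a set $R_0$ independently with probability $p$. Let $\Gamma$ be the graph of pairs with colour in $R_0$, and let $M$ be its adjacency matrix.

Apply (F1) with $t=4\ell^2$ to the matrices $(\mathbf 1_{r\in R_0}-p)M_r$. Apply its scalar case to each degree of $\Gamma$, which is binomial with parameters $N-1$ and $p$. With probability $1-o(1)$,

$$\|M-p\,ee^{\mathsf T}\|\le\varepsilon d,\qquad |\deg(u)-d|\le\varepsilon d\quad(u\in C). \tag{5}$$

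Call $u\in C$ *spoiled* if it forms a triple with two elements of $R_0$, or if the colour of some pair at $u$ lies in a triple contained in $R_0$. The probability of this is at most

$$\tfrac12np^2+\tfrac12Nnp^3\le nd^3/N^2\le1/\ell .$$

By Markov's inequality we can fix $R_0$ so that (5) holds and at most $2N/\ell$ vertices are spoiled.

Every induced subgraph $H$ of $\Gamma$ without spoiled vertices is a copy in $A$. To see this, let $R\subseteq R_0$ be the set of colours of its edges, and consider a triple inside $V(H)\cup R$. It cannot have three elements in $V(H)$, since $C$ is independent. If it had one or none, some vertex of $H$ would be spoiled. So it has two, and they form an edge of $\Gamma$, hence of $H$.

*Step 2: counting walks.* By (5), $M$ has one eigenvalue $\lambda$ with $|\lambda-d|\le\varepsilon d$, and all the others have absolute value at most $\varepsilon d$. Let $\varphi$ be a unit eigenvector for $\lambda$. For $t=O(L)$, both $\lambda^t$ and the number of walks of length $t$ from any vertex are $(1+o(1))d^t$. For $t\in\{L,L+1\}$,

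$$|M^t(u,v)-\lambda^t\varphi_u\varphi_v|\le(\varepsilon d)^t\le d^t/N^2 .$$

Summing over $v$ gives $\varphi_u\sum_v\varphi_v=1+o(1)$ for every $u$. So all the $\varphi_u$ agree up to a factor $1+o(1)$, and

$$M^t(u,v)=(1+o(1))\,d^t/N\qquad(t=L,\ L+1). \tag{6}$$

Since $\operatorname{tr}M^2\le 2dN$, we also have, for $2\le j\le 2L+3$,

$$\operatorname{tr}M^j\le\lambda^j+(\varepsilon d)^{j-2}\operatorname{tr}M^2=O(d^j+N\varepsilon^{j-2}d^{j-1}). \tag{7}$$

*Step 3: a random image of an expander.* Take a graph $B$ as in (F2), with

$$m=(1+o(1))\,N\log\ell/\ell^5$$

vertices. Map its vertices independently and uniformly into $C$. Then, for each edge of $B$ and each $t\in\{L,L+1\}$, choose independently a uniform walk of length $t$ in $\Gamma$ between the images of its ends.

By (6), such a walk equals any given walk of its length with probability $(1+o(1))/(Nd^t)$. The same formula holds for the concatenation of walks belonging to two adjacent edges of $B$, with $t$ their total length. Walks belonging to disjoint edges are independent. In particular, a given position of a walk is occupied by a given vertex with probability $O(1/N)$.

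Call an edge of $B$ *bad* if one of its two walks

(a) contains a spoiled vertex; or

(b) meets, or is joined by an edge of $\Gamma$ to, a walk of a disjoint edge of $B$; or

(c) fails to form an induced path when concatenated with a walk of an adjacent edge of $B$.

Event (a) has probability $O(L/\ell)=o(1)$. Event (b) has probability $O(mL^2d/N)=O(1/\log\ell)$.

For (c), consider two positions at distance $j\ge2$ in a concatenated walk. They hold the same vertex with probability $O(\operatorname{tr}M^j/(Nd^j))$, and adjacent vertices with probability $O(\operatorname{tr}M^{j+1}/(Nd^j))$. By (7), both are $O(d/N+\varepsilon^{j-1})$. There are a bounded number of concatenations, so (c) has probability $O(L^2d/N+L\varepsilon)=o(1)$.

We can therefore fix the choices so that only $o(m)$ edges are bad. Take any set of edges of $B$ that are not bad, and select one walk for each. By (b) and (c), the union of these walks is an induced subgraph of $\Gamma$, and it is a subdivision of the graph formed by those edges. By (a), it has no spoiled vertex.

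*Step 4: finding $G$.* By (F3), the edges that are not bad contain a $\frac1{24}$-expander on at least $m/2$ vertices. The graph $G$ has $O(N/\ell^6)=o(m/\log m)$ vertices and edges, so by (F4) it is a minor of this expander. Since $G$ has degrees at most three, the expander contains a subdivision of $G$.

Each edge of $B$ offers one walk of each parity. Select the walks so that every edge of $G$ is replaced by a path of odd total length. By Steps 1 and 3, the resulting odd subdivision is a copy in $A$. ∎

An *extended formulation* of a polytope represents it as an affine image of another set. In a *linear* formulation of size $S$, that set is a polyhedron defined by $S$ inequalities and any number of equations. In a *semidefinite* formulation of size $S$, it is an affine section of the cone of positive semidefinite $S\times S$ matrices. The smallest size does not increase on passing to a face or to an affine image.

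**Theorem 2.** *For every Steiner triple system $A$ on sufficiently many elements, the following hold.*

(a) *For every satisfiable formula of size at most $\alpha/(9\log^6n)$, the convex hull of its satisfying assignments is a coordinate projection of a face of $P(A)$.*

(b) *Every linear or semidefinite extended formulation of $P(A)$ has size $2^{\Omega(\alpha/\log^6n)}$.*

(c) *For some $c\in\{0,1,2n\}^n$, every recursive algorithm for* (1) *creates $2^{\Omega(\alpha/\log^6n)}$ partial vectors.*

**Proof.** Let $\Phi$ be a formula as in (a). Theorem 1 gives a copy of an odd subdivision of $G(\Phi)$, and hence a realization with matrix $A$ and costs in $\{0,1,2n\}$. By Lemma 1, the optimal face has the projection required in (a). Taking for $\Phi$ the formula of Lemma 2 gives (c).

Pelleriti and Pokutta [20, Main Theorem 4] prove that for every large $N$ there is a graph on $N$ vertices, with degrees bounded by a constant, whose stable set polytope needs linear and semidefinite formulations of size $2^{\Omega(N)}$. Its stable sets are the satisfying assignments of a formula of size $O(N)$, with one clause per edge. Thus (b) follows from (a). ∎

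The earlier bound $2^{\Omega(N/\log N)}$ of Göös, Jain and Watson [14] gives the linear case of (b) with $\log^7n$ in place of $\log^6n$. Level $t$ of the Sherali–Adams, Lovász–Schrijver or Lasserre hierarchy has a formulation of size $n^{O(t)}$. By (b), each of these hierarchies needs $\Omega(\alpha/\log^7n)$ levels to reach $P(A)$.

## 5. The tripled systems

The elements of Avis's system $A_n$, $n=3^k$, can be identified with the vectors of $\mathbb F_3^k$. Three distinct vectors form a triple exactly when their sum is zero, so $u\circ v=-u-v$. The independent sets are known as *caps*.

A product of caps is a cap. By Fekete's lemma there is a constant $\theta$ such that the largest cap has size $n^{\theta-o(1)}$ and at most $n^\theta$. It is known that

$$0.726\le\theta\le0.923 .$$

The upper bound is due to Ellenberg and Gijswijt [9]. For the lower bound see [22], and [18] for a recent improvement.

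For these systems we can find simple copies, so that costs are no longer needed.

**Theorem 3.** *Fix $0<\eta<\theta$, and let $n=3^k$ be sufficiently large. Every subcubic graph $G$ with at most $n^{\theta-\eta}$ vertices has an odd subdivision with a simple copy in $A_n$. The copy can be found in time polynomial in $n$.*

**Proof.** Implied constants in this proof depend on $\eta$. Fix a cap $K\subseteq\mathbb F_3^j$ with $|K|\ge3^{(\theta-\eta/2)j}$, and put

$$r=\left\lceil\frac{(\theta-\eta)k}{(\theta-\eta/2)j}\right\rceil .$$

Regard the vectors of $\mathbb F_3^{jr}$ as *words* of $r$ *letters* from $\mathbb F_3^j$. Since $|K|^r\ge n^{\theta-\eta}$, we can give the vertices $v$ of $G$ distinct words $\omega(v)\in K^r$.

*Routing the edges.* Every permutation of $K^r$ is a product of $2r-1$ permutations, each of which changes the letter in only one position (Beneš [4]). We recall the argument. Write $K^r=K\times Y$. For each word, join its $Y$-part to the $Y$-part of its image. This gives a $|K|$-regular bipartite multigraph, whose edges can be properly coloured with the members of $K$. First replace the first letter of each word by its colour, then move the $Y$-part, and finally correct the first letter. For each first letter the middle step permutes $Y$, so induction applies.

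Split the edges of $G$ greedily into five matchings. For each matching, factor in this way the permutation that exchanges the words of matched vertices. Replace each edge by a path of length $2r-1$, and label the path with the successive images of the word at one end.

We obtain an odd subdivision $H$, which has no triangle since $r\ge2$, and a map $\omega:V(H)\to K^r$. The words of adjacent vertices differ in at most one position, and each word is used by at most $10r$ vertices.

*Counting coincidences.* For an edge of $H$ put $\omega(uv)=-\omega(u)-\omega(v)$. This word differs from $\omega(u)$ in at most one position. Thus the word of any item has at most one letter outside $K$, and each word belongs to $O(r^2)$ items.

Call an unwanted set *dangerous* if it is a pair with equal words, or a triple whose words have sum zero. In a dangerous triple, all three letters lie in $K$ except in at most three positions. Three letters of a cap with sum zero are equal, so the three words agree outside those positions. Given one of the words, there are therefore $O(r^3)$ possibilities for the other two. Hence each item lies in $O(r^7)$ dangerous sets.

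*Removing the coincidences.* We give each vertex a tag $\tau(v)\in\mathbb F_3^h$, and put $\tau(uv)=-\tau(u)-\tau(v)$. We require the two tags of a dangerous pair to differ, and the three tags of a dangerous triple to have nonzero sum.

Each requirement says that a linear form in the vertex tags is nonzero, and by (P4) the form has a nonzero coefficient. Choose the vertex tags one at a time. A form excludes exactly one value of the last tag on which it depends, and each tag occurs in $O(r^7)$ forms. All the requirements can thus be met with $3^h=O(r^7)$.

For large $k$ we have $jr+h\le k$. Place each item $a$ at $(\omega(a),\tau(a),0)\in\mathbb F_3^k$. These positions are distinct, and three of them have sum zero exactly when the items have the form $u,v,uv$. This is a simple copy of $H$. Every step takes polynomial time. ∎

We use the exponential time hypothesis only through its consequence, proved in [15], that satisfiability of formulas of size $s$ cannot be decided in time $2^{o(s)}$.

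**Corollary 1.** *Fix $0<\eta<\theta$.*

(a) *For every large $n=3^k$ there is a set $J$ of columns such that every recursive algorithm for the unit cost problem with matrix $A_n[J]$ creates at least $2^{n^{\theta-\eta}}$ partial vectors.*

(b) *Under the exponential time hypothesis, no deterministic algorithm computes $w(A_n[J])$ for all $n$ and $J$ in time $2^{O(n^{\theta-\eta})}$.*

**Proof.** Apply Theorem 3 with $\eta/2$. For every formula $\Phi$ of size $s\le\frac19n^{\theta-\eta/2}$, it constructs a set $J$ such that $A_n[J]$ with unit costs realizes an odd subdivision of $G(\Phi)$. Lemma 2 gives (a).

For (b), given $\Phi$, take the least admissible $n$. Then $n$ is polynomial in $s$ and $n^{\theta-\eta}=o(s)$. By Lemma 1, the value $w(A_n[J])$ decides whether $\Phi$ is satisfiable. ∎

## 6. An upper bound

Enumeration nearly matches the preceding lower bounds.

**Theorem 4.** *Let $A$ be a Steiner triple system and $J$ a set of its columns. Then $P(A[J])$ has a linear extended formulation of size at most $(n+1)^\alpha$. For any costs, some recursive algorithm solves the problem with matrix $A[J]$ using $O((n+1)^{\alpha+1})$ partial vectors.*

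**Proof.** There are at most $(n+1)^\alpha$ independent sets, and hence at most that many covers. Writing a point as a convex combination of covers gives the formulation.

For the algorithm, branch until all columns are fixed, and then apply Steps 2 and 4. Augmenting ensures that every uncovered row keeps at least two unfixed columns. The zeros of each partial vector therefore form an independent set. Two vectors produced by the same number of branchings have different sets of zeros, and that number is at most $n$. ∎

**Corollary 2.** *The smallest linear and the smallest semidefinite extended formulations of $P(A_n)$ both have size $2^{n^{\theta+o(1)}}$. For the worst set $J$, the best recursive algorithm for $A_n[J]$ with unit costs creates $2^{n^{\theta+o(1)}}$ partial vectors.*

This follows from Theorems 2 and 4 and Corollary 1. Finding the exponent of difficulty of these problems is therefore the same as finding the growth rate of caps.

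Finally, the costs in Theorem 2(c) cannot be replaced by $c=e$ for all systems. Let the elements be the nonzero vectors of $\mathbb F_2^k$, with $u\circ v=u+v$. The nonzero vectors of a hyperplane form a cover of size $(n-1)/2$, which we take as $x^*$. As soon as one element is fixed at zero, the triples through it force the value of the relaxation up to at least $(n-1)/2$, and Step 2 applies. The unit cost problem is thus solved with $O(n)$ partial vectors. Yet $\alpha=(n+1)/2$, so by Theorem 2 other costs on the same matrix require $2^{\Omega(n/\log^6n)}$.
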